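# A Short Proof of Bound-Consistency for the Spread Constraint

Claude

*Autonomous unpublished manuscript*

### Integer filtering in $O(n\log n)$ arithmetic operations

**Abstract** The `spread` constraint fixes the sum of $n$ integer variables and bounds their sum of squares. Schaus and Régin showed that its bound-consistent filtering takes $O(n^2)$ operations, by solving a rational relaxation and then repairing the result. We give a short self-contained proof that needs neither step. The least sum of squares is a maximum of explicit linear functions of the prescribed sum. As a result, each new bound is given by one quadratic equation, located by one binary search. For interval domains, and with arithmetic, rounding and square roots at unit cost, the whole filtering takes $O(n\log n)$ operations, whatever the size of the domains.

**Keywords** Global Constraint · Bound-Consistency · Load Balancing

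## 1 Introduction

A common way to share work fairly is to keep the variance of the workloads small. Pesant and Régin [7] introduced the `spread` constraint for this purpose, and Schaus et al. [8] simplified its fixed-mean version. Both papers reason on rational intervals.

Schaus and Régin [9] obtained bound-consistency on the integers. They characterize the assignments of least sum of squares, filter the bound on that sum in $O(n\log n)$, and filter the variables in $O(n^2)$. For each variable they first follow a rational optimum from interval to interval, with separate cases for the position of its domain. They then round the bound and correct it in a loop of unit steps.

Monette et al. [5] treat more general pairs of convex sums. They start from a greedy optimal assignment and walk through the linear pieces of a convex value function. For squares, the number of these pieces grows with the width of the domains. Pesant [6] achieves domain consistency, and Ek et al. [1] study a variable mean.

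**Contributions** We reprove the result of [9] and lower its $O(n^2)$ bound to $O(n\log n)$. The filtering rests on two short lemmas, one giving the least sum of squares and one describing a search. The new step, to our knowledge, is Proposition 1: a single monotone test locates a quadratic whose larger root, rounded down, gives the exact integer bound. This replaces the rational phase, its case analysis and the correction loop of [9], as well as the walk of [5].

The other ingredients are known, although we prove all that we use:

- Identity (1) is the Lagrange multiplier argument [2].
- Theorem 2 is a case of the optimality criterion of Gross [3] (see also [4]). We give the usual multiplier proof in a form that covers integers and rationals together.
- The tuples $c(t)$ are the centered assignments of [7], where the table of sorted bounds also appears.
- Filtering from one optimal assignment by convexity appears in [5], and a binary search for the *rational* bounds is suggested in [9].

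We do not revisit the nurse-to-patient application of [9].

**Organization** Section 2 defines the filtering problem and states the main theorem. Section 3 proves it, first for the sum of squares and then for the variables.

## 2 Definition

*Preliminaries:* We write $[a..b]$ for the integers from $a$ to $b$. The variable $X_j$, $j\in[1..n]$, has integer bounds $l_j\le u_j$. Unless stated otherwise, an *assignment* is a tuple $x$ with $x_j\in[l_j..u_j]$ for all $j$.

**Definition 1** For an integer $s$ and an integer variable $\Delta\in[\Delta^{\min}..\Delta^{\max}]$, the constraint $\texttt{spread}(\mathbf X,s,\Delta)$ requires $\sum_j X_j=s$ and $\sum_j X_j^2\le\Delta$.

**Definition 2** A value of a variable is *supported* if it occurs in a solution in which every variable takes an integer value between its bounds. The constraint is *$\mathbb Z$-bound-consistent* if both bounds of every variable are supported.

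Let $\underline\Delta$ be the least sum of squares of an assignment of sum $s$. Let $\underline X_i$ and $\overline X_i$ be the least and the greatest supported value of $X_i$. These are the quantities $\underline\Delta^{\mathbb Z}$, $\underline X_i^{\mathbb Z}$, $\overline X_i^{\mathbb Z}$ of [9]. As in the algorithms of [9], arithmetic operations, comparisons, rounding and square roots have unit cost.

**Theorem 1 (Main theorem)** *In $O(n\log n)$ operations one can either detect that no value is supported, or compute $\underline\Delta$ and all the $\underline X_i$ and $\overline X_i$. On interval domains this enforces $\mathbb Z$-bound-consistency.*

If domains have holes, a computed bound may fall into one. The solver then tightens it and calls the propagator again, as it would with [9]. The complexity is that of one call.

## 3 Filtering for Spread

For any tuples $x,y$ and any number $\nu$, expanding the squares gives

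$$\sum_j y_j^2=\sum_j x_j^2+2\nu\sum_j(y_j-x_j)+\sum_j\big[(y_j-\nu)^2-(x_j-\nu)^2\big].\tag{1}$$

If each $x_j$ is a value of its domain nearest to $\nu$, then every bracket is nonnegative for every assignment $y$.

We first deduce the characterization of optimal assignments, that is, Theorems 1 and 2 of [9]. The filtering below does not depend on it.

**Theorem 2** *Let $\delta=1$ for integer assignments, and $\delta=0$ for rational assignments with $l_j\le x_j\le u_j$. An assignment $x$ of sum $s$ has least sum of squares among those of sum $s$ if and only if no pair $(i,j)$ satisfies $x_i<u_i$, $x_j>l_j$ and $x_i+\delta<x_j$.*

*Proof* Given such a pair, moving an amount $\varepsilon$ from $x_j$ to $x_i$ changes the sum of squares by $2\varepsilon(x_i+\varepsilon-x_j)$. The move is allowed, and the change is negative, for $\varepsilon=1$ in the integer case and for small $\varepsilon>0$ in the rational case.

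Suppose there is no such pair. If $x_i=u_i$ for all $i$, then $x$ is the only assignment of sum $s$. Otherwise put $\nu=\delta/2+\min\{x_i: x_i<u_i\}$. An entry that can be raised is at least $\nu-\delta/2$, and an entry that can be lowered is at most $\nu+\delta/2$. Any change has size at least $\delta$, so no change brings an entry closer to $\nu$. By (1), $x$ is optimal. □

From now on all assignments are integer. For an integer $t$ define

$$c_j(t)=\min\{u_j,\max\{l_j,t\}\},\qquad S(t)=\sum_j c_j(t),\qquad Q(t)=\sum_j c_j(t)^2 .$$

The function $S$ is nondecreasing and goes from $\sum_j l_j$ to $\sum_j u_j$. For an integer $\sigma$ in this range, let $F(\sigma)$ be the least sum of squares of an assignment of sum $\sigma$.

**Lemma 1** *For every such $\sigma$ and every integer $t$,*

$$F(\sigma)\ \ge\ Q(t)+(2t+1)\big(\sigma-S(t)\big),$$

*with equality if $S(t)\le\sigma\le S(t+1)$.*

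*Proof* The values $c_j(t)$ and $c_j(t+1)$ are either $t$ and $t+1$, or twice the same bound of $X_j$. In both cases they are values of $[l_j..u_j]$ nearest to $\nu=t+\frac12$. So (1) with $x=c(t)$ gives the inequality.

Exactly $S(t+1)-S(t)$ entries grow by one from $c(t)$ to $c(t+1)$. Raising only $\sigma-S(t)$ of them gives an assignment $y$ of sum $\sigma$ for which every bracket in (1) is zero. □

It remains to find the right $t$ quickly. Let $b_1<\dots<b_k$, with $k\le 2n$, be the distinct values among the $l_j$ and $u_j$. Call each $[b_h,b_{h+1}]$ a *cell*. On a cell, every $c_j(t)$ is either constant or equal to $t$. The latter holds for $m_h=|\{j:l_j\le b_h\}|-|\{j:u_j\le b_h\}|$ indices, so

$$S(t)=S(b_h)+m_h(t-b_h),\qquad Q(t)=Q(b_h)+m_h(t^2-b_h^2).\tag{2}$$

One sort and one sweep therefore tabulate all $m_h$, $S(b_h)$ and $Q(b_h)$ in $O(n\log n)$ operations.

**Lemma 2** *Consider a test on $t\in[b_1..b_k]$ that is a conjunction of at most two inequalities. Suppose that on each cell these are polynomial of degree at most two, with coefficients computable in $O(1)$. Suppose also that once the test fails, it fails for all larger $t$. Then $O(\log n)$ operations find the last $t$ that passes, or show that there is none.*

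*Proof* We are done if $b_1$ fails or $b_k$ passes. Otherwise a binary search finds a cell whose left end passes and whose right end fails. The wanted $t$ lies in this cell, and so does $t+1$. One of the inequalities holds at $t$ and fails at $t+1$, so its polynomial is nonconstant and has a root $\rho\in[t,t+1]$. Hence $t$ is $\lfloor\rho\rfloor$ or $\lfloor\rho\rfloor-1$. This gives at most eight candidates, and we keep the largest one in the cell that passes. □

We can now filter $\Delta$. There is no solution unless $S(b_1)\le s\le S(b_k)$. In that case Lemma 2 finds the last $t\in[b_1..b_k]$ with $S(t)\le s$. It satisfies $s\le S(t+1)$, so Lemma 1 gives

$$\underline\Delta=Q(t)+(2t+1)\big(s-S(t)\big).\tag{3}$$

The proof of Lemma 1 also builds, in $O(n)$, an assignment $w$ of sum $s$ that attains $\underline\Delta$. If $\underline\Delta>\Delta^{\max}$ there is no solution. We assume from now on that $\underline\Delta\le\Delta^{\max}$.

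*Example 1* Take the domains $[1..3]$, $[2..6]$, $[3..9]$ and $s=10$, as in Example 5 of [9]. Since $S(3)=9$ and $S(4)=11$, we have $t=3$ and $\underline\Delta=27+7\cdot1=34$. This value is attained by $w=(3,4,3)$.

### 3.1 Filtering of X

Fix $i$, and let $S_i=S-c_i$, $Q_i=Q-c_i^2$ and $F_i$ be the functions $S$, $Q$ and $F$ of the other $n-1$ variables. We ignore the bounds of $X_i$ for the moment. When the other variables take the values $c_j(t)$, the value left for $X_i$ is

$$v(t)=s-S_i(t),$$

which is nonincreasing in $t$. The sum $s$ can be reached exactly when $X_i$ takes a value $v\in[v(b_k)..v(b_1)]$. The least total sum of squares is then $g(v)=v^2+F_i(s-v)$. Lemma 1, applied to the other variables, says that for every integer $t$

$$g(v)\ \ge\ g_t(v):=v^2+Q_i(t)+(2t+1)\big(v(t)-v\big),\quad\text{with equality if } v(t+1)\le v\le v(t).\tag{4}$$

These ranges cover $[v(b_k)..v(b_1)]$, so $g=\max_t g_t$ there. Each $g_t$ is convex, so

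$$V=\{v\in[v(b_k)..v(b_1)] : g(v)\le\Delta^{\max}\}$$

is a set of consecutive integers. It contains $w_i$. The supported values of $X_i$ are those of $V\cap[l_i..u_i]$, and $w_i$ lies in both intervals. Therefore

$$\overline X_i=\min\{u_i,v^*\},\qquad\text{where } v^*=\max V.$$

**Proposition 1** *The test*

$$v(t)>w_i\quad\text{and}\quad v(t)^2+Q_i(t)>\Delta^{\max}\tag{5}$$

*satisfies the hypotheses of Lemma 2. If no $t\in[b_1..b_k]$ passes it, then $v^*=v(b_1)$. Otherwise, for the last $t$ that passes,*

$$v^*=\Big\lfloor\, t+\tfrac12+\sqrt{\big(t+\tfrac12\big)^2-(2t+1)\,v(t)-Q_i(t)+\Delta^{\max}}\,\Big\rfloor.\tag{6}$$

*Proof* By (4), $g(v(t))=v(t)^2+Q_i(t)$. So (5) says that $v(t)$ is above $w_i$ and outside $V$. Since $V$ is an interval containing $w_i$, this means exactly that $v(t)>v^*$. Hence once the test fails, it fails for all larger $t$. On each cell, $v(t)$ is affine and $Q_i(t)$ has degree at most two, with coefficients obtained in $O(1)$ from (2) and $c_i$. Thus Lemma 2 applies.

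If no $t$ passes, then $v(b_1)\le v^*$, so $v^*=v(b_1)$. Otherwise the last $t$ that passes is less than $b_k$, because $v(b_k)\le v^*$. It follows that

$$v(t+1)\le v^*<v^*+1\le v(t).$$

By (4), $g$ equals $g_t$ at both $v^*$ and $v^*+1$, so $g_t(v^*)\le\Delta^{\max}<g_t(v^*+1)$. The larger root of the convex quadratic $g_t-\Delta^{\max}$ therefore lies in $[v^*,v^*+1)$. This is (6). □

Algorithm 1 collects the steps.

> **Algorithm 1: Bound-consistent filtering of `spread`**
>
> **Data:** $s$, and the bounds of $\mathbf X$ and $\Delta$.
> **Result:** failure, or $\underline\Delta$ and all $\underline X_i$, $\overline X_i$.
>
> 1. Build the table (2). Fail if $s\notin[S(b_1)..S(b_k)]$.
> 2. Compute $\underline\Delta$ and $w$ by (3). Fail if $\underline\Delta>\Delta^{\max}$.
> 3. For each $i$, compute $v^*$ by Proposition 1 and set $\overline X_i=\min\{u_i,v^*\}$.
> 4. Run steps 1–3 on the domains $[-u_j..-l_j]$ with sum $-s$. The upper bounds obtained are the values $-\underline X_i$.

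*Proof of Theorem 1* Steps 1–3 were justified above. Step 4 is correct because negating all entries preserves the sum of squares. Steps 1 and 2 take $O(n\log n)$ operations, and step 3 takes $O(\log n)$ per variable.

Now replace the interval of each $X_i$ by $[\underline X_i..\overline X_i]$, and replace $\Delta^{\min}$ by $\max\{\Delta^{\min},\underline\Delta\}$. No solution is removed, so the new bounds of the $X_i$ keep their supports. The assignment $w$ supports both bounds of $\Delta$. Hence the constraint is $\mathbb Z$-bound-consistent. □

No floating point arithmetic is needed. Every root is used only through its floor. For integers $p$, $d\ge0$ and $q>0$, the floor of $(p+\sqrt d)/q$ is that of $(p+\lfloor\sqrt d\rfloor)/q$, and the floor of $(p-\sqrt d)/q$ is that of $(p-\lceil\sqrt d\rceil)/q$.

*Example 2* Take ten variables with domain $[1..3]$, with $s=15$ and $\Delta^{\max}=26$. By (3), $\underline\Delta=25$, and $w$ has five entries equal to 1 and five equal to 2. Here $v(t)=15-9t$ and $Q_i(t)=9t^2$, so only $t=1$ passes (5). Formula (6) gives $\overline X_i=\lfloor 1.5+\sqrt{1.25}\rfloor=2$. Rational filtering would keep the value 3, since $(3,\frac43,\dots,\frac43)$ has sum 15 and sum of squares 25.

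## 4 Conclusion

Completing the square around a half-integer gives the least integer sum of squares directly, as a maximum of linear functions. The supported values of each variable then form an interval, and each end of it costs one binary search and a constant number of square roots. This proves the bound-consistency result of [9] without a rational relaxation, in $O(n\log n)$ arithmetic operations per call. We have not compared running times experimentally.
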